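# Robust screening with a known mean: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers one indivisible good to one buyer whose valuation lies in a known finite set of positive numbers. She knows only the mean valuation, may allocate by lottery, and maximizes her worst-case expected revenue. Pınar and Kızılkale solved this problem for equally spaced valuations. We give a short, self-contained proof of their theorem. One linear formula, evaluated at three vectors, yields the worst-case prior and bounds the revenue of every incentive compatible and individually rational mechanism. The proof uses no duality or minimax theorem and no result on optimal mechanisms for a known prior. It treats both cases of the theorem together and does not need equal spacing.

**Keywords** Screening · Ambiguity · Max-min revenue · Equal-revenue distribution

**Mathematics Subject Classification** 90C47 · 91B26

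## 1 Introduction

Selling to a single buyer is the basic test case for mechanism design with an unknown prior. Pınar and Kızılkale [10] studied it for discrete types and four kinds of ambiguity. The purpose of this note is to simplify the proof of their Theorem 2, which solves the case of a known mean. We take this to be their main theorem: it is the one in which posted prices give way to an explicit ascending menu.

The buyer has one of $m\ge2$ valuations $0<t_1<\dots<t_m$. In [10] the gaps $t_i-t_{i-1}$ all equal a constant $\Delta$, but we allow arbitrary gaps. We write $t=(t_1,\dots,t_m)$, $e=(1,\dots,1)$ and $y^+=\max\{y,0\}$.

A direct mechanism $(p,A)$ charges type $i$ the amount $p_i$ and gives him the good with probability $A_i$. Let $D$ be the set of mechanisms satisfying incentive compatibility, individual rationality and feasibility:

$$p_i-p_j\le t_i(A_i-A_j)\qquad\text{for all } i,j, \tag{1}$$

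$$p_i\le t_iA_i,\qquad 0\le A_i\le1\qquad\text{for all } i. \tag{2}$$

The optimization in [10] is over the set $SP$ of mechanisms such that, with $p_0=A_0=0$,

$$0\le A_1\le\dots\le A_m\le1,\qquad p_i-p_{i-1}=t_i(A_i-A_{i-1})\quad(i=1,\dots,m). \tag{3}$$

For equal gaps, the equations sum to $p_i=t_iA_i-\Delta\sum_{j<i}A_j$, the form used there. We have $SP\subseteq D$. Indeed, under (3) type $i$ obtains $\sum_{r\le j}(t_i-t_r)(A_r-A_{r-1})$ by reporting $j$. The terms are non-negative for $r\le i$ and non-positive for $r>i$, so $j=i$ is a best choice among $j=0,\dots,m$.

Given a mean $\alpha\in[t_1,t_m]$, the problem is

$$\max_{(p,A)\in SP}\ \min_{f\in\mathcal M}\ p^Tf,\qquad \mathcal M=\{f\ge0 : e^Tf=1,\ t^Tf=\alpha\}. \tag{4}$$

### 1.1 Related literature

The proof in [10] dualizes the inner problem and then the resulting linear program. It constructs primal and dual solutions from sums indexed by subsets of types. Small means require a second argument, based on the extreme points of $\mathcal M$.

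For an interval of valuations, the problem was solved by Kos and Messner [8] and Carrasco et al. [5]. The optimal payment is linear above a threshold, and the worst-case prior is an equal-revenue distribution. Related randomized prices appear in Bergemann and Schlag [4] under minimax regret. Chen, Hu and Wang [6] gave another proof, using the minimax theorem and a geometric analysis of posted prices.

Closest to ours, and the shortest earlier argument we know, is the direct verification of a saddle point, as in Theorem 4 of Bachrach et al. [1]. It also concerns an interval of valuations. Its upper bound is the optimal revenue for the equal-revenue prior, which rests on the theory of optimal mechanisms for a known prior [9, 11]. That prior is not supported on a finite grid, so the result does not itself solve (4).

Finite sets of prices are studied by Bachrach and Talgam-Cohen [2], Wang [14], and van Eck, Kleer and van Leeuwaarden [12]. Equation (3.8) of [12] has a discretized equal-revenue distribution of the same shape as ours. The weights $1-t_{i-1}/t_i$ used below also occur in the competitive analyses of Ball and Queyranne [3] and Eren and Maglaras [7].

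The optimal menu and the worst-case prior in this note are those of [10]. The tools are also familiar: summation by parts, and adding up adjacent incentive constraints (see Vohra [13]). The resource constraint of [5] is a continuous counterpart of our telescoping sum.

### 1.2 Contributions

Our contribution is the organization of the proof. Adapting the usual saddle point argument to a finite grid takes three steps:

1. Prove that a posted price is optimal for every known prior, as in Proposition 1 of [10].
2. Construct a discrete equal-revenue prior, and compute its mean and the revenue of each price.
3. Handle the means that are too small for that construction.

We replace these steps by three substitutions in formula (7) below. Substituting $e$ shows that the prior has mass one, substituting $t$ gives its mean, and substituting $p$ bounds the revenue. The bound uses one participation constraint and the adjacent downward incentive constraints. It does not even use monotonicity of the allocation, and it covers small and large means at once.

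Section 2 contains the entire proof, for arbitrary gaps and for both $SP$ and $D$. It also shows that the subset sums of [10] are just the numbers $1/t_i$.

The remaining material is not needed for that proof. Section 3 shows that the optimal mechanism is unique unless the mean is one of $m$ thresholds. Section 4 recovers the known optimal revenue for an interval of valuations. The Appendix gives short proofs of Theorems 1 and 3 of [10], with the corrections they require.

## 2 The optimal mechanism under a known mean

For $k=1,\dots,m$ define

$$S_k=\sum_{i=k+1}^m\frac{t_i-t_{i-1}}{t_i},\qquad \alpha_k=t_k+t_kS_k. \tag{5}$$

Thus $S_m=0$ and $\alpha_m=t_m$. For $k<m$, separating the first term of $S_k$ gives

$$\alpha_{k+1}=t_k+t_{k+1}S_k. \tag{6}$$

In particular $\alpha_1<\dots<\alpha_m$. We begin with the upper bound.

**Lemma 1** *Let $k<m$ and $t_k\le\alpha\le\alpha_{k+1}$, and put $\zeta=(\alpha-t_k)/S_k$. Let $f^*$ be the vector such that*

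$$x^Tf^*=x_k+\zeta\sum_{i=k+1}^m\frac{x_i-x_{i-1}}{t_i}\qquad\text{for all }x\in\mathbb R^m. \tag{7}$$

*Then $f^*\in\mathcal M$, and $p^Tf^*\le\max\{t_k,\zeta\}$ for every $(p,A)\in D$.*

*Proof* Reading off coefficients, $f^*_i=0$ for $i<k$, and

$$f^*_k=1-\frac{\zeta}{t_{k+1}},\qquad f^*_i=\frac{\zeta}{t_i}-\frac{\zeta}{t_{i+1}}\quad(k<i<m),\qquad f^*_m=\frac{\zeta}{t_m}. \tag{8}$$

These are non-negative, since $0\le\zeta\le t_{k+1}$ by (6). Taking $x=e$ in (7) gives $e^Tf^*=1$. Taking $x=t$ gives $t^Tf^*=t_k+\zeta S_k=\alpha$.

Now take $x=p$. By (1) we have $(p_i-p_{i-1})/t_i\le A_i-A_{i-1}$, and these bounds telescope. With (2) we get

$$p^Tf^*\le t_kA_k+\zeta(A_m-A_k)\le t_kA_k+\zeta(1-A_k)\le\max\{t_k,\zeta\}. \tag{9}$$

∎

The lower bound comes from a menu with linear payments.

**Lemma 2** *For $k<m$, the mechanism*

$$p_i=\frac{(t_i-t_k)^+}{S_k},\qquad A_i=\Big(1-\frac{S_i}{S_k}\Big)^+ \tag{10}$$

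*belongs to $SP$ and earns at least $(\alpha-t_k)/S_k$ against every $f\in\mathcal M$.*

*Proof* Both $p_i$ and $A_i$ vanish for $i\le k$, and $A_m=1$. For $i>k$,

$$t_i(A_i-A_{i-1})=\frac{t_i-t_{i-1}}{S_k}=p_i-p_{i-1}>0,$$

so (3) holds. Averaging $p_i\ge(t_i-t_k)/S_k$ with the weights $f_i$ gives the revenue bound. ∎

Together, the lemmas give the theorem.

**Theorem 1** *Let $0<t_1<\dots<t_m$ with $m\ge2$, and let $\alpha\in[t_1,t_m]$.*

1. *If $\alpha\ge\alpha_1$, let $k$ be the largest index in $\{1,\dots,m-1\}$ with $\alpha_k\le\alpha$. Then the menu (10) solves (4), the optimal value is $\zeta=(\alpha-t_k)/S_k$, and (8) is a worst-case prior.*
2. *If $\alpha<\alpha_1$, then selling to every type at the price $t_1$ solves (4), the optimal value is $t_1$, and (8) with $k=1$ is a worst-case prior.*

*In each case the mechanism and the prior form a saddle point, also when $SP$ is replaced by $D$.*

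*Proof* In part 1 we have $\alpha_k\le\alpha\le\alpha_{k+1}$, so Lemma 1 applies and $\zeta\ge t_k$. Hence no mechanism in $D$ earns more than $\zeta$ against $f^*$. By Lemma 2, the menu (10) earns at least $\zeta$ against every prior in $\mathcal M$.

In part 2, Lemma 1 applies with $k=1$, and $\zeta<t_1$. Hence no mechanism in $D$ earns more than $t_1$ against $f^*$. The posted price $t_1$ belongs to $SP$ and always earns $t_1$. ∎

Let us check that this contains Theorem 2 of [10] in full. That theorem assumes equal gaps and is written in terms of

$$\mathcal H_i^j=\frac1{t_j}\sum_{J\subseteq\{i,\dots,j-1\}}\ \prod_{r\in J}\frac{\Delta}{t_r}.$$

The sum factors, and the resulting product telescopes:

$$\mathcal H_i^j=\frac1{t_j}\prod_{r=i}^{j-1}\Big(1+\frac{\Delta}{t_r}\Big)=\frac1{t_j}\prod_{r=i}^{j-1}\frac{t_{r+1}}{t_r}=\frac1{t_i}.$$

Consequently $\Delta\sum_{r>k}\mathcal H_r^m=S_k$. The cut-off condition of [10],

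$$\alpha\ge t_{i^*}+\frac{\Delta\sum_{r>i^*}\mathcal H_r^m}{\mathcal H_{i^*}^m},$$

therefore reads $\alpha\ge\alpha_{i^*}$, so $\alpha^*=\alpha_1$ and, for $\alpha^*\le\alpha<t_m$, $i^*=k$. Equations (12)–(15) of [10] become our (10), equations (6)–(8) of [10] become our (8), and the profit stated there becomes $\zeta$. At $\alpha=t_m$ the profit formula of [10] reads $0/0$. Theorem 1 covers this endpoint with $k=m-1$, for which (10) is the posted price $t_m$.

As an example, take $t=(1,2,3)$, whose thresholds are $11/6$, $8/3$ and $3$. For $\alpha=2$ we obtain $k=1$ and

$$p=(0,\tfrac65,\tfrac{12}5),\qquad A=(0,\tfrac35,1),\qquad f^*=(\tfrac25,\tfrac15,\tfrac25).$$

The optimal value is $6/5$.

## 3 Uniqueness of the optimal mechanism

The equality case of (9) determines the mechanism between thresholds.

**Proposition 1** *In the setting of Theorem 1, suppose that $\alpha\notin\{\alpha_1,\dots,\alpha_m\}$. Then the mechanism given there is the only optimal mechanism in $D$.*

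*Proof* Let $(p,A)\in D$ be optimal. Then equality holds throughout (9), and $f^*$ minimizes $p^Tf$ over $\mathcal M$. Applying (1) in both directions shows that $A$ is non-decreasing, and that types with equal allocations pay equal prices.

If $\alpha<\alpha_1$, then $\zeta<t_1$, and equality forces $A_1=1$. Thus all types get the good and pay the same price, which must be the optimal value $t_1$.

Otherwise $t_k<\zeta<t_{k+1}$. Equality forces $A_k=p_k=0$, $A_m=1$, and $p_i-p_{i-1}=t_i(A_i-A_{i-1})$ for $i>k$. Hence $A_i=p_i=0$ for all $i\le k$.

By (8), $f_i^*>0$ for $i\ge k$. So if $d$ is supported on $\{k,\dots,m\}$ and orthogonal to $e$ and $t$, then $f^*\pm\varepsilon d\in\mathcal M$ for small $\varepsilon>0$, and minimality gives $p^Td=0$. Therefore $p_i$ is affine in $t_i$ for $i\ge k$, say $p_i=c(t_i-t_k)$. It follows that $A_i=c(S_k-S_i)$ for $i\ge k$, and $A_m=1$ gives $c=1/S_k$. ∎

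Uniqueness fails at $\alpha=\alpha_k$ for $k<m$. By (6), the menu with index $k-1$ is then optimal as well; for $k=1$, the posted price $t_1$ plays this role.

## 4 The optimal mechanism for an interval of valuations

Theorem 1 also gives the optimal revenue found in [5, 8], without an envelope formula. Here a mechanism is a pair of Borel functions $(p,A)$ on $[0,M]$ that satisfies (1) and (2) for all valuations.

**Corollary 1** *Let the prior range over all distributions on $[0,M]$ with mean $\alpha\in(0,M)$. Let $a\in(0,\alpha)$ be the solution of $a(1+\ln(M/a))=\alpha$. Then the optimal worst-case revenue is $a$, and a log-uniform random price on $[a,M]$ attains it.*

*Proof* The random price collects $(v-a)^+/\ln(M/a)$ from a buyer of valuation $v$. Its expected revenue is therefore at least $(\alpha-a)/\ln(M/a)=a$.

For the upper bound, restrict any mechanism to the grid $t_i=a\rho^{i-1}$, where $\rho^{m-1}=M/a$. On this grid $S_k=c\ln(M/t_k)$, with $c=(1-1/\rho)/\ln\rho<1$. Since $\ln y\le y-1$,

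$$\alpha-t_k=a\ln\frac M{t_k}+a\Big(\ln\frac{t_k}a+1-\frac{t_k}a\Big)\le a\ln\frac M{t_k}.$$

By Theorem 1, some prior on the grid with mean $\alpha$ holds the revenue to at most $a/c$. Finally, $c\to1$ as $m\to\infty$. ∎

## 5 Concluding remarks

The proof works because one functional, (7), computes both the mean of the prior and the telescoping sum of incentive constraints. The two cases of the theorem are the two possible values of $\max\{t_k,\zeta\}$. The argument is specific to a single mean constraint, and we make no claim about the mean-variance model of [10].

## Appendix: The other two theorems of [10]

We use the classical description of $SP$ as lotteries over posted prices [9, 11]. By (3), every $(p,A)\in SP$ and every prior $f$ satisfy

$$p^Tf=\sum_{i=1}^m(A_i-A_{i-1})R_i(f),\qquad R_i(f)=t_i\sum_{j\ge i}f_j. \tag{11}$$

The weights $A_i-A_{i-1}$ are non-negative and sum to at most one.

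**Box ambiguity (Theorem 1 of [10]).** Assume equal gaps, and let the priors satisfy $l\le f_i\le u$, where $0<l\le1/m\le u$. Form $x^*$ by giving mass $l$ to every type and then raising types $1,2,\dots$ in turn to at most $u$, until the total is one.

For each $i$, either all types from $i$ on have mass $l$, or all types below $i$ have mass $u$. Thus $x^*$ minimizes every $R_i$ over the box. By (11), $x^*$ is a worst-case prior for every mechanism in $SP$, and its best posted price is optimal. This is part 1 of that theorem.

Since $x^*$ is non-increasing,

$$R_{i+1}(x^*)-R_i(x^*)=\Delta\sum_{j>i}x_j^*-t_ix_i^*\le x_i^*\big((m+1-2i)\Delta-t_1\big). \tag{12}$$

The right side is negative for $i\ge(m+1)/2$, so the cut-off type is at most $\lfloor m/2\rfloor+1$. For odd $m$ this is the bound $\lceil m/2\rceil$ of part 2. For even $m$ that bound is too small by one: with $t=(1,10)$, $l=0.4$ and $u=0.6$, the cut-off type is $2$.

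The proof of part 3 in [10] treats the case $x_i^*=l$ for all $i\ge2$. In that case (12) is an equality for $i\ge2$, and $R_2(x^*)-R_1(x^*)=(m-1)l\Delta-t_1x_1^*$. For fixed $t_1$ and large $\Delta$, the differences are therefore positive for all $i\le m/2$, and the cut-off type is exactly $\lfloor m/2\rfloor+1$.

**Perturbation of a prior (Theorem 3 of [10]).** Suppose that $j$ is the unique maximizer of $R_i(\bar f)$. By continuity, $j$ maximizes $R_i(f)$ for all priors with $\|f-\bar f\|_2\le\epsilon$, if $\epsilon$ is small. By (11), the posted price $t_j$ is then optimal against each of these priors, and hence in the worst case.

The uniqueness assumption is not stated in [10], but it cannot be dropped. Take $t=(1,2,3)$, $\bar f=(\frac14,\frac14,\frac12)$ and $0<\epsilon\le\frac14$. The worst-case revenue is $p^T\bar f-\epsilon\|p-\frac13(e^Tp)e\|_2$. The prices $2$ and $3$ are both optimal for $\bar f$, and they guarantee $\frac32-\epsilon\sqrt{8/3}$ and $\frac32-\epsilon\sqrt6$. Their mixture with weights $\frac67$ and $\frac17$ guarantees the larger amount $\frac32-\epsilon\sqrt{18/7}$.
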